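\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Snk}{\mathcal{S}_{n,k}}

\begin{document}

\title{\Large Lower Bounds on the Total Variation Distance for the Poisson Approximation Beyond Bernoulli Summands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Barbour and Hall, a sum of $n$ independent Bernoulli random variables with a fixed mean $\lambda$ stays at total variation distance of order at least $1/n$ from the Poisson distribution. We find what replaces this barrier when the summands take values in $\{0,\ldots,k\}$, for a fixed $k\ge2$, and need not be identically distributed. For fixed $\lambda$, the smallest possible distance is $\exp(-\Theta(n^{k/(k+2)}\log n))$. More generally, its logarithm is determined up to factors depending only on $k$ whenever $n/\max\{1,\lambda\}$ is large enough, and the leading constant is found when $n^{k/(k+2)}\ll\lambda\ll n$. If $\lambda/n\in(0,k)$ is fixed and avoids an explicit sequence of thresholds, the smallest distance has the exact order of an explicit power of $n$. The proofs represent the cumulant generating function of a bounded summand as a mixture of two-point ones.
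\end{abstract}

\section{Introduction}

The accuracy of the Poisson approximation is usually assessed by upper bounds. Lower bounds tell us how accurate the approximation can ever be. For independent Bernoulli summands this is well understood, and we first recall the relevant result.

\begin{definition}
For distributions $P$ and $Q$ on $\{0,1,2,\ldots\}$, the total variation distance is $\dtv(P,Q)\triangleq\frac12\sum_j|P(j)-Q(j)|$.
\end{definition}

We write $P_W$ for the distribution of $W$, $\Po(\lambda)$ for the Poisson distribution with mean $\lambda$, and $\wedge,\vee$ for minimum and maximum.

\begin{theorem}[Barbour and Hall (1984)]\label{th:BH}
If $W$ is a sum of independent Bernoulli variables with means $p_1,\ldots,p_n$, and $\lambda=\sum_ip_i>0$, then
\[
\frac1{32}\Bigl(1\wedge\frac1\lambda\Bigr)\sum_{i=1}^np_i^2\le\dtv(P_W,\Po(\lambda))\le\frac{1-e^{-\lambda}}{\lambda}\sum_{i=1}^np_i^2 .
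\]
\end{theorem}

Sason (2013), whose letter is our starting point, improved the constant in the lower bound by optimizing the test function in the Chen--Stein identity. Since $\sum_ip_i^2\ge\lambda^2/n$, these results impose a barrier of order $(\lambda\wedge\lambda^2)/n$ that no choice of the $p_i$ can cross. Its source is the variance deficit $\lambda-\mathrm{Var}(W)=\sum_ip_i^2$, to which all the summands contribute with the same sign.

This mechanism disappears as soon as the summands may take the value $2$. The deficit of one summand can then be offset by the excess of another, and the same can happen for higher cumulants. Upper bounds and expansions for such sums are well developed (see Barbour (1987) and Novak (2019)), but they do not say how far the cancellation can go. Here we prove lower bounds that hold for all independent summands with values in $\{0,\ldots,k\}$, and we construct sums that match them in the senses stated below.

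Section~\ref{sec:results} states the results and Section~\ref{sec:outlook} indicates a use for them. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:comparison} relates the bounds and the methods to earlier work.

\section{New Lower Bounds and Their Tightness}\label{sec:results}

An integer $k\ge2$ is fixed throughout, and $a\triangleq1/k$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k$ and may change between occurrences.

\begin{definition}
Let $\Snk$ be the class of sums $W=\sum_{i=1}^nX_i$ of independent random variables with values in $\{0,\ldots,k\}$, and let
\[
D_k(n,\lambda)\triangleq\inf_{W\in\Snk}\dtv(P_W,\Po(\lambda)).
\]
\end{definition}

The mean of $W$ is not constrained in this definition. All our constructions have mean exactly $\lambda$, so the results also hold under the constraint $\E W=\lambda$.

\begin{theorem}\label{th:main}
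For $n\ge1$ and $\lambda>0$, let
\begin{equation}\label{eq:M}
M\triangleq n^{k/(k+2)}\wedge\Bigl(\frac n\lambda\Bigr)^{k/2},\qquad
\Psi\triangleq M\Bigl(1+\Bigl|\log\frac M\lambda\Bigr|\Bigr).
\end{equation}
\begin{enumerate}
\item[(a)] If $\lambda\le n$, then $\dtv(P_W,\Po(\lambda))\ge e^{-C\Psi}$ for every $W\in\Snk$.
\item[(b)] If $n\ge C(1\vee\lambda)$, then $\dtv(P_W,\Po(\lambda))\le e^{-c\Psi}$ for some $W\in\Snk$ with $\E W=\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sub:lower} and~\ref{sub:upper}.
\end{proof}

For a fixed mean, Theorem~\ref{th:main} reads as follows.

\begin{corollary}\label{cor:fixed}
For fixed $\lambda>0$ and $k\ge2$, as $n\to\infty$,
\[
D_k(n,\lambda)=\exp\bigl(-\Theta(n^{k/(k+2)}\log n)\bigr).
\]
\end{corollary}

Thus, allowing the single additional value $2$ changes the best accuracy from order $1/n$ to $n^{-\Theta(\sqrt n)}$.

\begin{remark}
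Each summand in our constructions has distribution $(1-p_i)\delta_0+p_i\,\mathrm{Bin}(k,\alpha)$, with a common value of $\alpha$.
\end{remark}

For large means we obtain sharper statements. Define an increasing, unbounded sequence by
\begin{equation}\label{eq:tau}
\tau_1\triangleq a,\qquad \tau_{2j}\triangleq\frac{j}{j-a}\,\tau_{2j-1},\qquad \tau_{2j+1}\triangleq\frac{j+a}{j}\,\tau_{2j}\qquad(j\ge1).
\end{equation}

\begin{theorem}\label{th:sharp}
Let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\mu>0$ and $m\ge1$ are fixed and $\tau_m<1/\mu<\tau_{m+1}$, then
\[
D_k(n,\mu n)=\Theta\bigl(n^{-(m-1)/2}\bigr),
\]
with constants that depend on $k$ and $\mu$.
\item[(b)] If $\lambda/n\to0$ and $\lambda/n^{k/(k+2)}\to\infty$, then
\[
\log\frac1{D_k(n,\lambda)}\sim\gamma_k\Psi,\qquad \gamma_k\triangleq\left(\frac{\Gamma(1/k)}{\Gamma(1-1/k)}\right)^{k/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
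See Section~\ref{sub:sharp}.
\end{proof}

\begin{remark}
For $k=2$ we have $\tau_m=m/2$ and $\gamma_2=1$. The best rate is therefore $n^{-1/2}$ for $\frac23<\mu<1$, it is $n^{-1}$ for $\frac12<\mu<\frac23$, it is $n^{-3/2}$ for $\frac25<\mu<\frac12$, and so on.
\end{remark}

The last result uses the same data as Theorem~\ref{th:BH}, namely the sum of the means and the sum of their squares. It does not involve $n$.

\begin{theorem}\label{th:theta}
For $W=\sum_iX_i\in\Snk$ with $\lambda\triangleq\E W>0$, let $\theta\triangleq\frac1\lambda\sum_i(\E X_i)^2$. Then
\begin{equation}\label{eq:theta}
\dtv(P_W,\Po(\lambda))\ge\Bigl(\frac{\theta}{ek}\Bigr)^{C\lambda/\theta}.
\end{equation}
Conversely, for all $\lambda>0$ and $0<\theta\le c(1\wedge\lambda)$, there are $n$ and $W\in\Snk$ with these values of $\lambda$ and $\theta$ such that $\dtv(P_W,\Po(\lambda))\le(\theta/(ek))^{c\lambda/\theta}$.
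\end{theorem}
\begin{proof}
See Section~\ref{sub:theta}.
\end{proof}

\section{Outlook}\label{sec:outlook}

Suppose that $n$ independent users of a noiseless adder channel wish to produce an output within distance $\varepsilon$ of $\Po(\lambda)$, with $\lambda$ fixed and $\varepsilon\to0$. With binary inputs of total mean $\lambda$, Theorem~\ref{th:BH} shows that the number of users must be of order at least $1/\varepsilon$. With the input alphabet $\{0,\ldots,k\}$, Corollary~\ref{cor:fixed} shows that the least sufficient number has order
\[
\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{1+2/k}.
\]

Three questions are not settled here: the leading constant in the exponent when $\lambda=O(n^{k/(k+2)})$, the exact order at the thresholds $1/\mu=\tau_m$, and the behavior when $k$ grows with $n$.

\section{Proofs of the New Bounds}\label{sec:proofs}

We write $F(z)\triangleq\E z^W$ and $\Pi(z)\triangleq e^{\lambda(z-1)}$, and we set $\varepsilon\triangleq\dtv(P_W,\Po(\lambda))$. Then $|F-\Pi|\le2\varepsilon$ on the closed unit disc. Powers and logarithms of complex numbers are principal, and $(x)_j\triangleq x(x+1)\cdots(x+j-1)$.

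\subsection{Reduction to a Moment Problem}

A variable that equals $k$ with probability $p$, and $0$ otherwise, has generating function $1+p(z^k-1)$. The first lemma shows that every $W\in\Snk$ behaves near $z=1$ like a sum of at most $n$ such variables, taken with fractional multiplicities.

\begin{lemma}\label{lem:mix}
For every $W\in\Snk$ there is a positive measure $\rho$ on $[0,1]$, of mass at most $n$ and with $\int p\,d\rho=a\,\E W$, such that
\begin{equation}\label{eq:mix}
F\bigl((1+y)^a\bigr)=\exp\int\log(1+py)\,\rho(dp),\qquad|y|<1.
\end{equation}
\end{lemma}
\begin{proof}
By independence it suffices to treat one summand, with generating function $f(z)=\sum_{j=0}^kq_jz^j$. Let $z=re^{it}$ with $r>0$ and $0\le t<\pi/k$. The nonzero terms $q_jz^j$ have arguments in $[0,kt]\subset[0,\pi)$, so $f(z)\ne0$. Moreover,
\[
\mathrm{Im}\bigl(zf'(z)\overline{f(z)}\bigr)=\sum_{j>l}(j-l)\,q_jq_l\,r^{j+l}\sin((j-l)t)\ge0.
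\]
Hence $g(x)\triangleq a\,x^af'(x^a)/f(x^a)$ is analytic on $\mathbb C\setminus(-\infty,0]$ and has nonnegative imaginary part in the upper half-plane. It is nonnegative on $(0,\infty)$ and has a finite limit at $0^+$. Every function with these properties has the form
\[
g(x)=b_0+b_1x+\int_{(0,\infty)}\frac{x}{x+u}\,\phi(du)
\]
with $b_0,b_1\ge0$ and a positive measure $\phi$ (Schilling et al. (2012), Theorem~6.2). Since $\deg f\le k$, we have $g\le1$ on $(0,\infty)$. Letting $x\to\infty$ gives $b_1=0$ and $b_0+\phi((0,\infty))\le1$.

Let $\rho$ be the image of $\phi$ under $p=1/(1+u)$, plus an atom of mass $b_0$ at $1$. Then
\[
\frac{d}{dx}\log f(x^a)=\frac{g(x)}x=\int\frac{p}{1+p(x-1)}\,\rho(dp),\qquad x>0 .
\]
Setting $x=1$ identifies the mean. Integrating from $1$ to $1+y$ proves \eqref{eq:mix} for real $y$, and analytic continuation completes the proof.
\end{proof}

The Poisson distribution has a representation of the same kind, but with infinite mass. On $(0,1)$ let
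\[
\nu(dp)\triangleq b\,p^{-1-a}(1-p)^{a-1}dp,\qquad \sigma(dp)\triangleq kp\,\nu(dp),\qquad \omega(dp)\triangleq\frac{dp}{\sqrt{p(1-p)}},
\]
where $b\triangleq a\sin(\pi a)/\pi$. Because $a\le\frac12$, we have $\nu\ge b\omega$. The measure $\sigma$ is the $\mathrm{Beta}(1-a,a)$ distribution, so
\begin{equation}\label{eq:numom}
\nu_j\triangleq\int p^j\,d\nu=a\,\frac{(1-a)_{j-1}}{(j-1)!}\le a,\qquad j\ge1.
\end{equation}
The binomial series and analytic continuation now give
\begin{equation}\label{eq:nu}
\int\log(1+py)\,\nu(dp)=(1+y)^a-1,\qquad y\in\mathbb C\setminus(-\infty,-1].
\end{equation}
By \eqref{eq:mix} and \eqref{eq:nu}, for $|y|<1$ and $z=(1+y)^a$,
\begin{equation}\label{eq:H}
F(z)=\Pi(z)\,e^{H(y)},\qquad H(y)\triangleq\sum_{j\ge1}\frac{(-1)^{j-1}d_j}{j}\,y^j,\qquad d_j\triangleq\int p^j\,d\rho-\lambda\nu_j .
\end{equation}

We therefore need to know how much mass it takes to reproduce the first $m$ moments of $\nu$. Call a finite positive measure on $[0,1]$ \emph{$m$-admissible} if its $j$-th moment is $\nu_j$ for $1\le j\le m$. Note from \eqref{eq:tau} and Stirling's formula that
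\begin{equation}\label{eq:tauasym}
\tau_{2j}=aj\,\frac{(1+a)_{j-1}}{(1-a)_j},\qquad \tau_{2j+1}=a\,\frac{(1+a)_j}{(1-a)_j},\qquad \tau_m\sim\Bigl(\frac{m}{2\gamma_k}\Bigr)^{2a}.
\end{equation}
In particular, $cm^{2a}\le\tau_m\le Cm^{2a}$ for all $m\ge1$.

\begin{lemma}\label{lem:moment}
There is $C_0=C_0(k)\ge1$ such that the following exist for every $m\ge1$:
\begin{enumerate}
\item[(i)] a polynomial $Q$ of degree $m$ with $Q(0)=0$, $Q\le1$ on $[0,1]$ and $\int Q\,d\nu=\tau_m$, the absolute values of whose coefficients sum to at most $12^m$;
\item[(ii)] an $m$-admissible measure $\rho_0$ of mass $\tau_m$;
\item[(iii)] an $m$-admissible measure $\rho_1\ge\frac b2\omega$ of mass at most $C_0\tau_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $m=2j+s$ with $s\in\{0,1\}$. The polynomial
\begin{equation}\label{eq:Jacobi}
R(p)\triangleq\sum_{i=0}^j\frac{(-j)_i\,(j+s)_i}{(1-a)_i\,i!}\,p^i
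\end{equation}
is the Jacobi polynomial of degree $j$ for the weight $(1-p)^s\sigma(dp)$, normalized by $R(0)=1$ (Szeg\H{o} (1975), Section~4.21). Let $T\triangleq(1-p)^sR$ and $Q\triangleq1-TR$. Then $Q$ has degree $m$, $Q(0)=0$, and $Q\le1$ on $[0,1]$.

Since $(1-R)/p$ is a polynomial of degree less than $j$, orthogonality gives $\int T(1-R)\,d\nu=0$. Hence $\int Q\,d\nu=\int(1-T)\,d\nu$. For $s=1$, write $1-T=p+(1-p)(1-R)$ and use $\nu_i-\nu_{i+1}=a^2(1-a)_{i-1}/i!$. With \eqref{eq:numom}, we obtain
\[
\int Q\,d\nu=\begin{cases}
\displaystyle -a\sum_{i=1}^j\frac{(-j)_i\,(j)_i}{i!\,(i-1)!}\,\frac1{i-a},&s=0,\\[3mm]
\displaystyle a-a^2\sum_{i=1}^j\frac{(-j)_i\,(j+1)_i}{(i!)^2}\,\frac1{i-a},&s=1.
\end{cases}
\]
Divided by $a$ and by $a^2$ respectively, these are the partial fraction expansions, in the variable $a$, of
\[
\frac{j\,(1+a)_{j-1}}{(1-a)_j}\qquad\text{and}\qquad\frac{(1+a)_j}{a\,(1-a)_j},
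\]
as one sees by comparing residues. By \eqref{eq:tauasym}, $\int Q\,d\nu=\tau_m$.

For $i\le j$ we have $(1-a)_i\ge2^{-i}i!$ and $(j+s)_i\le4^ji!$. The absolute values of the coefficients of $R$ thus sum to at most $4^j\sum_i\binom ji2^i=12^j$. Those of $Q$ sum to at most $2^s12^{2j}\le12^m$.

(ii) The zeros $p_i\in(0,1]$ of $T$ are the nodes of the Gauss rule ($s=0$) or the Gauss--Radau rule ($s=1$) for $\sigma$. This rule has positive weights $w_i$ and is exact up to degree $2j+s-1=m-1$ (Gautschi (2004), Section~1.4). So $\rho_0\triangleq a\sum_i(w_i/p_i)\delta_{p_i}$ is $m$-admissible. As $Q=1$ on its support, its mass is $\int Q\,d\rho_0=\int Q\,d\nu=\tau_m$.

(iii) Let $\sigma'\triangleq kp\,(\nu-\frac b2\omega)$, so that $\frac12\sigma\le\sigma'\le\sigma$. Now let $(p_i,w_i)$ be the $m$-point Gauss rule for $\sigma'$, which is exact up to degree $2m-1$. Then
\[
\rho_1\triangleq\tfrac b2\,\omega+a\sum_i(w_i/p_i)\,\delta_{p_i}
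\]
is $m$-admissible. It remains to show that $U\triangleq\sum_iw_i/p_i$ is at most $Cm^{2a}$.

Let $q$ be the polynomial of degree less than $m$ with $q(p_i)=1/p_i$. By exactness, $U=\int q\,d\sigma'=\int pq^2\,d\sigma'$. By \eqref{eq:Jacobi} with $j=m$ and $s=0$, the reciprocals of the nodes of the $m$-point Gauss rule for $\sigma$ sum to $m^2/(1-a)\le2m^2$. All these nodes are therefore at least $1/(2m^2)$, and that rule gives
\[
\int q^2\,d\sigma'\le\int q^2\,d\sigma\le2m^2\int pq^2\,d\sigma\le4m^2U .
\]
Differentiating \eqref{eq:nu} gives $\int(1+py)^{-1}d\sigma=(1+y)^{a-1}$. By the Cauchy--Schwarz inequality,
\[
U^2\le\int(p+m^{-2})\,q^2\,d\sigma'\int\frac{d\sigma}{p+m^{-2}}\le5U\cdot m^2(1+m^2)^{a-1}\le5Um^{2a}.
\]
Thus $U\le5m^{2a}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(a)}\label{sub:lower}

We first turn a shortage of mass into a lower bound on the distance.

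\begin{lemma}\label{lem:lower}
Let $W\in\Snk$, $m\ge1$ and $0<\eta<1$, and suppose that $n\le(1-\eta)\lambda\tau_m$. Then, for $0<h\le\eta/3000$,
\[
\varepsilon\ge\frac14\,e^{-\lambda h^2/2}\,\min\Bigl\{1,\;a\eta\lambda\Bigl(\frac h{3000}\Bigr)^m\Bigr\}.
\]
\end{lemma}
\begin{proof}
Let $\ell\triangleq\lambda\vee\frac12\E W$. Both terms in the definition of $d_j$ lie in $[0,2a\ell]$, so $|d_j|\le2a\ell$ for all $j$. We claim that
\begin{equation}\label{eq:dj}
\max_{1\le j\le m}|d_j|\ge a\eta\ell\,12^{-m}.
\end{equation}
If $\E W>2\lambda$, then $d_1=a(\E W-\lambda)\ge a\ell$. Otherwise $\ell=\lambda$, and the polynomial of Lemma~\ref{lem:moment}(i) satisfies
\[
12^m\max_{1\le j\le m}|d_j|\ge\lambda\int Q\,d\nu-\int Q\,d\rho\ge\lambda\tau_m-n\ge\eta\lambda\tau_m\ge a\eta\lambda .
\]
This proves \eqref{eq:dj}.

Consider the arc $\mathcal A\triangleq\{e^{ikt}-1:0\le t\le t_0\}$, where $t_0\triangleq\frac2k\arcsin\frac h2\le h$. Let $J\triangleq2m$, and choose $y_0,\ldots,y_J\in\mathcal A$ with $|y_l|=lh/J$. Equip polynomials with the submultiplicative norm $\|\sum_jc_jy^j\|\triangleq\sum_j|c_j|h^j$. Since $\|y-y_l\|\le2h$ and $|y_l-y_{l'}|\ge|l-l'|h/J$, the norms of the Lagrange basis polynomials for these nodes sum to at most
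\[
\sum_{l=0}^J\frac{(2J)^J}{l!\,(J-l)!}=\frac{(4J)^J}{J!}\le(4e)^J\le11^J .
\]
Let $H_J$ be the Taylor polynomial of $H$ of order $J$. By interpolation and \eqref{eq:dj},
\[
\max_{\mathcal A}|H_J|\ge11^{-2m}\|H_J\|\ge\frac{a\eta\ell}{m}\Bigl(\frac h{1452}\Bigr)^m .
\]
On $\mathcal A$ we also have $|H-H_J|\le a\ell h^{2m}/m$. This is at most half of the last bound, because $h\le\eta/3000$. Using $2m\le2^m$, we get
\begin{equation}\label{eq:maxH}
\max_{\mathcal A}|H|\ge a\eta\lambda\,(h/3000)^m .
\end{equation}

On the other hand, \eqref{eq:H} with $z=e^{it}$ gives $|e^H-1|\le2\varepsilon e^{\lambda h^2/2}$ on $\mathcal A$. If the right side exceeds $\frac12$, the lemma holds. If it does not, then $H$ is the principal logarithm of $e^H$ on $\mathcal A$, by continuity and $H(0)=0$. Hence $|H|\le4\varepsilon e^{\lambda h^2/2}$ there, and \eqref{eq:maxH} completes the proof.
\end{proof}

Small means will be reduced to larger ones by exponential tilting. This requires control of $F$ outside the unit disc.

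\begin{lemma}\label{lem:circles}
Let $W\in\Snk$, $r\ge1\vee\frac1\lambda$ and $A\ge400e^{2k}$. If $\varepsilon\le\exp(-A\lambda r\log(er))$, then
\[
|F(z)-\Pi(z)|\le e^{-A\lambda r/4},\qquad|z|\le2r .
\]
\end{lemma}
\begin{proof}
Put $L\triangleq\lceil\log(2r)\rceil$ and $u\triangleq6\lambda r\ge6$. Then $\lambda e^L\le u$, $L+1\le3\log(er)$, and $F(0)\ge e^{-\lambda}-\varepsilon\ge e^{-2u}$.

For the generating function $f$ of a summand, write $f(x)/f(0)=1+v(x)$. The polynomial $v$ has nonnegative coefficients and degree at most $k$. So for $x>0$,
\[
1+v(e^2x)\le1+e^{2k}v(x)\le(1+v(x))^{e^{2k}} .
\]
Multiplying over the summands, and using $F(0)\le1$, gives
\begin{equation}\label{eq:doubling}
F(e^2x)\le\bigl(F(x)/F(0)\bigr)^{e^{2k}} .
\end{equation}

Let $\Delta_l$ be the maximum of $|F-\Pi|$ on $|z|\le e^l$. We show by induction that $\Delta_l\le e^{-A\lambda r/4}$ for $0\le l\le L$. For $l=0$ this follows from $\Delta_0\le2\varepsilon$. If it holds for $l-1$, then $F(e^{l-1})\le e^u+1\le e^{2u}$, and \eqref{eq:doubling} gives $F(e^{l+1})\le\exp(4e^{2k}u)$. On $|z|\le e^{l+1}$ we have $|F(z)|\le F(e^{l+1})$ and $|\Pi(z)|\le e^{eu}$, so $\Delta_{l+1}\le\exp(5e^{2k}u)$. By Hadamard's three circles theorem,
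\[
\Delta_l\le\Delta_0^{1/(l+1)}\Delta_{l+1}^{l/(l+1)}\le2\exp\bigl(-\tfrac13A\lambda r+30e^{2k}\lambda r\bigr)\le e^{-A\lambda r/4}.
\]
Since $e^L\ge2r$, the lemma follows.
\end{proof}

We now prove Theorem~\ref{th:main}(a). Suppose first that $n^{k/(k+2)}\le\lambda\le n$, so that $M=(n/\lambda)^{k/2}\in[1,\lambda]$. By \eqref{eq:tauasym} there is an integer $m\le CM$ with $\tau_m\ge2M^{2a}=2n/\lambda$. Lemma~\ref{lem:lower} with $\eta=\frac12$ and $h=\frac1{6000}\sqrt{M/\lambda}$ gives
\[
\varepsilon\ge\frac a8\,e^{-M}\Bigl(\frac h{3000}\Bigr)^m\ge e^{-C_1\Psi}
\]
for some $C_1=C_1(k)$.

Suppose next that $\lambda<n^{k/(k+2)}$, so that $M=n^{k/(k+2)}$. The case just proved, applied with mean $M$, gives
\begin{equation}\label{eq:critical}
D_k(n,M)\ge e^{-C_1M}.
\end{equation}
Let $r\triangleq M/\lambda$ and $A\triangleq400e^{2k}\vee4(C_1+1)$. Then $\Psi=\lambda r\log(er)$. If $\varepsilon\le e^{-A\Psi}$, then Lemma~\ref{lem:circles} and Cauchy's estimates on $|z|=2r$ yield
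\[
\sum_{j\ge0}\bigl|P_W(j)-\Po(\lambda)(j)\bigr|\,r^j\le2e^{-AM/4}.
\]
The sequence $\Po(\lambda)(j)r^j$ has sum at least $1$, and it normalizes to $\Po(M)$. The sequence $P_W(j)r^j$ normalizes to the distribution with generating function $F(rz)/F(r)$, which again belongs to a member of $\Snk$. For nonzero nonnegative summable sequences $x$ and $x'$, the total variation distance between their normalizations is at most $\|x-x'\|_1/\|x'\|_1$. Thus $D_k(n,M)\le2e^{-AM/4}<e^{-C_1M}$, contrary to \eqref{eq:critical}. Hence $\varepsilon>e^{-A\Psi}$. \qed

\subsection{Proof of Theorem~\ref{th:main}(b)}\label{sub:upper}

The construction has two steps. We first replace an admissible measure by unit atoms, which produces a sum of $\{0,k\}$-valued variables with the first $m$ moments of a Poisson distribution. We then thin this sum to remove its periodicity.

\begin{lemma}\label{lem:quad}
Let $m\ge1$, and let $\rho$ be a measure on $[0,1]$ of integer mass $N$ with $\rho\ge4m\,\omega$. Then there are $p_1,\ldots,p_N\in[0,1]$ with $\sum_ip_i^j=\int p^j\,d\rho$ for $1\le j\le m$.
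\end{lemma}
\begin{proof}
Substitute $p=\sin^2(t/2)$ with $0\le t\le\pi$. Then $\omega$ becomes Lebesgue measure, and polynomials of degree at most $m$ become cosine polynomials of degree at most $m$. Let $\Phi(t)\triangleq\rho([0,\sin^2(t/2)])$, so that $\Phi(t)-4mt$ is nondecreasing.

Let $\mathcal K$ be the compact convex set of real sine polynomials $\psi$ of degree at most $2m$ with $\|\psi\|_\infty\le\frac32$. For $\psi\in\mathcal K$, Bernstein's inequality gives $|\psi'|\le3m$, so $\Phi+\psi$ is strictly increasing. It is also right-continuous, and $\psi(0)=\psi(\pi)=0$. Therefore
\[
S_\psi\triangleq\bigl\lfloor\Phi+\psi+\tfrac12\bigr\rfloor
\]
is the distribution function of $N$ unit atoms in $[0,\pi]$, not necessarily distinct. The rounding error $\chi_\psi\triangleq S_\psi-\Phi-\psi$ satisfies $|\chi_\psi|\le\frac12$. Extend it from $(0,\pi)$ to an odd $2\pi$-periodic function.

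Let $\mathcal F_l$ be the Fej\'er operator, which multiplies the $j$-th Fourier coefficient by $(1-|j|/l)\vee0$ and is a contraction in the supremum norm. The operator $V\triangleq2\mathcal F_{2m}-\mathcal F_m$ has norm at most $3$, and it preserves the Fourier coefficients with $|j|\le m$. Hence $\psi\mapsto-V\chi_\psi$ maps $\mathcal K$ into itself. This map is continuous by bounded convergence: if $\psi_l\to\psi$, then $\chi_{\psi_l}\to\chi_\psi$ except at the finitely many points where $\Phi+\psi+\frac12$ is an integer.

By Brouwer's theorem there is a fixed point $\psi$. For this $\psi$ we have $S_\psi-\Phi=\chi_\psi-V\chi_\psi$ on $(0,\pi)$, which is orthogonal to $\sin jt$ for $1\le j\le m$. Since $S_\psi(\pi)=\Phi(\pi)$, Fubini's theorem gives, for these $j$,
\[
\int_{[0,\pi]}\cos jt\;d(S_\psi-\Phi)=j\int_0^\pi(S_\psi-\Phi)\sin jt\,dt=0 .
\]
The atoms of $S_\psi$ thus provide the required points.
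\end{proof}

\begin{lemma}\label{lem:points}
There is $B=B(k)\ge1$ with the following property. If $m\ge1$, $0<\eta\le1$ and $\Lambda\ge Bm/\eta$, then there are $N\le(1+\eta)\Lambda\tau_m+1$ numbers $p_i\in[0,1]$ such that
\begin{equation}\label{eq:match}
\sum_{i=1}^Np_i^j=\Lambda\nu_j,\qquad1\le j\le m .
\end{equation}
\end{lemma}
\begin{proof}
In the notation of Lemma~\ref{lem:moment}, take $B\triangleq8C_0/b$. The measure
\[
\Lambda\Bigl[\Bigl(1-\frac\eta{C_0}\Bigr)\rho_0+\frac\eta{C_0}\,\rho_1\Bigr]
\]
has the moments in \eqref{eq:match}, has mass at most $(1+\eta)\Lambda\tau_m$, and dominates $4m\,\omega$. Round its mass up to an integer by adding an atom at $0$, and apply Lemma~\ref{lem:quad}.
\end{proof}

\begin{lemma}\label{lem:thin}
Suppose that \eqref{eq:match} holds with $m\ge1$ and $\Lambda\ge1$. Let $0<\alpha\le\alpha_0<1$ and $\lambda=\alpha\Lambda$. Let $W$ be the sum of independent variables $X_i\sim(1-p_i)\delta_0+p_i\,\mathrm{Bin}(k,\alpha)$, $1\le i\le N$. Then $\E W=\lambda$, and
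\[
\varepsilon\le\Lambda\left(C_2\,\alpha\sqrt{1\wedge\frac m\lambda}\right)^{m+1},
\]
where $C_2$ depends only on $k$ and $\alpha_0$.
\end{lemma}
\begin{proof}
In this proof, constants may also depend on $\alpha_0$. Since $\sum_ip_i=a\Lambda$, the mean is $k\alpha a\Lambda=\lambda$. With $w\triangleq1+\alpha(z-1)$,
\[
F(z)=\prod_i\bigl(1+p_i(w^k-1)\bigr),\qquad\Pi(z)=e^{\Lambda(w-1)} .
\]
Let $\delta\triangleq1\wedge\lambda^{-1/2}$, and take $z=e^{v+it}$ with $v=\pm\delta$ and $|t|\le\pi$. Put $w_0\triangleq1+\alpha(e^v-1)\in[e^{-1},e]$. Then $|w|^2=w_0^2-2\alpha(1-\alpha)e^v(1-\cos t)$, so
\[
|w|^k\le w_0^{k-2}|w|^2\le w_0^k-c\alpha t^2\le1+k\alpha v+C\alpha v^2-c\alpha t^2 .
\]
We have $|F(z)|\le\exp(a\Lambda(|w|^k-1))$, $|\Pi(z)|=\exp(\lambda(e^v\cos t-1))$ and $\lambda v^2\le1$. It follows that
\begin{equation}\label{eq:size}
|F(z)|\vee|\Pi(z)|\le Ce^{\lambda v-c\lambda t^2}.
\end{equation}

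Let $\xi\triangleq|w-1|\le e\alpha(\delta+|t|)$. We claim that
\begin{equation}\label{eq:diff}
|F(z)-\Pi(z)|\le2\Lambda(4k\xi)^{m+1}\bigl(|F(z)|\vee|\Pi(z)|\bigr).
\end{equation}
This is immediate if $4k\xi>1$. Otherwise $y\triangleq w^k-1$ satisfies $|y|\le2k\xi\le\frac12$ and $w=(1+y)^a$. By \eqref{eq:nu} and \eqref{eq:match}, $F=\Pi e^{G}$ with
\[
G=\sum_{j>m}\frac{(-1)^{j-1}}{j}\Bigl(\sum_ip_i^j-\Lambda\nu_j\Bigr)y^j .
\]
Each bracket has modulus at most $a\Lambda$, so $|G|\le\Lambda(2k\xi)^{m+1}$. The inequality $|e^G-1|\le|G|\,(1\vee|e^G|)$ now gives \eqref{eq:diff}.

Apply Cauchy's formula for the $j$-th coefficient on the circle $|z|=e^v$, with $v=\delta$ if $j\ge\lambda$ and $v=-\delta$ otherwise. By \eqref{eq:size} and \eqref{eq:diff},
\[
|P_W(j)-\Po(\lambda)(j)|\le e^{-\delta|j-\lambda|}\,\Lambda(C\alpha)^{m+1}\int_{-\pi}^\pi(\delta+|t|)^{m+1}e^{-c\lambda t^2}dt .
\]
The lemma follows on summing over $j$, because
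\[
\sum_je^{-\delta|j-\lambda|}\le\frac4\delta,\qquad\int_{-\pi}^\pi e^{-c\lambda t^2/2}dt\le C\delta,\qquad
\max_{|t|\le\pi}\,(\delta+|t|)^{m+1}e^{-c\lambda t^2/2}\le\Bigl(C\sqrt{1\wedge\tfrac m\lambda}\Bigr)^{m+1}.\qedhere
\]
\end{proof}

We now prove Theorem~\ref{th:main}(b). From \eqref{eq:M}, $(\lambda\vee M)M^{2a}=n$. Take $C_2$ for $\alpha_0=\frac12$, and set
\[
K\triangleq2\vee B\vee eC_2,\qquad\Lambda\triangleq K(\lambda\vee M),\qquad\alpha\triangleq\lambda/\Lambda,\qquad m\triangleq\lfloor\kappa M\rfloor .
\]
Here $\kappa=\kappa(k)\in(0,1]$ is chosen so small that $4K\tau_m\le M^{2a}$ whenever $m\ge1$, which is possible by \eqref{eq:tauasym}. The hypothesis $n\ge C(1\vee\lambda)$ allows us to assume that $M$ exceeds any prescribed constant.

Since $\Lambda\ge Bm$, Lemma~\ref{lem:points} with $\eta=1$ gives
\[
N\le2\Lambda\tau_m+1\le\tfrac n2+1\le n .
\]
After adding zero summands, the sum in Lemma~\ref{lem:thin} belongs to $\Snk$. Put $u\triangleq|\log(M/\lambda)|$. Considering $\lambda\le M$ and $\lambda>M$ separately, we find that $C_2\alpha\sqrt{1\wedge(m/\lambda)}\le e^{-1-u/2}$ and $\Lambda\le KMe^u$. Therefore
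\[
\varepsilon\le KM\exp\Bigl(-(m+1)-\frac{m-1}2\,u\Bigr)\le e^{-cM(1+u)}=e^{-c\Psi}
\]
when $M$ is large enough. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}\label{sub:sharp}

(a) Let $\lambda=\mu n$ with $n$ large. Apply Lemma~\ref{lem:lower} with $m+1$ in place of $m$, with $\eta=1-1/(\mu\tau_{m+1})$, and with $h=\lambda^{-1/2}$. It gives a lower bound of order $\lambda^{1-(m+1)/2}=\lambda^{-(m-1)/2}$.

For the upper bound, fix $\alpha<1$ and $\eta\in(0,1]$ with $(1+\eta)\mu\tau_m<\alpha$, and let $\Lambda=\lambda/\alpha$. For large $n$, Lemma~\ref{lem:points} applies and gives $N\le n$. Lemma~\ref{lem:thin} then gives $\varepsilon=O(\lambda^{-(m-1)/2})$.

(b) Here $M=(n/\lambda)^{k/2}\to\infty$ and $\lambda/M\to\infty$, so $\Psi\sim M\log(\lambda/M)$ and $M=o(\Psi)$. Fix $\beta>0$ and let $m\triangleq\lfloor2\beta\gamma_kM\rfloor$. By \eqref{eq:tauasym}, $\lambda\tau_m/n\to\beta^{2a}$.

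If $\beta>1$, Lemma~\ref{lem:lower} applies for large $n$ with a fixed $\eta$ and $h=\sqrt{M/\lambda}$. It gives
\[
\log\frac1{D_k(n,\lambda)}\le\frac m2\log\frac\lambda M+O(M)=(\beta\gamma_k+o(1))\Psi .
\]
If $\beta<1$, fix $\alpha<1$ and $\eta\in(0,1]$ with $(1+\eta)\beta^{2a}<\alpha$, and let $\Lambda=\lambda/\alpha$. Since $\Lambda/m\to\infty$, Lemma~\ref{lem:points} applies for large $n$ and gives $N\le n$. By Lemma~\ref{lem:thin},
\[
\log\frac1{D_k(n,\lambda)}\ge\frac{m-1}2\log\frac\lambda M-O(M)=(\beta\gamma_k+o(1))\Psi .
\]
Letting $\beta\to1$ from both sides completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:theta}}\label{sub:theta}

We have $\theta\le\max_i\E X_i\le k\wedge\lambda$, so $r\triangleq2k/\theta$ satisfies $r\ge1\vee\frac1\lambda$. Let $A=400e^{2k}$, and suppose that $\varepsilon\le\exp(-A\lambda r\log(er))$. By Lemma~\ref{lem:circles}, on $|z|\le2r$,
\[
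|F(z)-\Pi(z)|<e^{-3\lambda r}\le|\Pi(z)| .
\]
Hence $F$ has no zeros in this disc. Summing over the at most $k$ zeros $\zeta$ of the generating function of $X_i$, we get
\[
\E X_i=\sum_\zeta\frac1{1-\zeta}\le\frac k{2r-1}\le\frac\theta2
\]
for every $i$, which is impossible. So $\varepsilon>\exp(-A\lambda r\log(er))$, and \eqref{eq:theta} follows since $\log(er)\le2\log(ek/\theta)$.

For the converse, let $\alpha\triangleq\theta/(k-1)$, $\Lambda\triangleq\lambda/\alpha$ and $m\triangleq\lfloor\Lambda/B\rfloor$, and take $C_2$ for $\alpha_0=\frac12$. If $\theta\le c(1\wedge\lambda)$ with $c$ small enough, then $\alpha\le\frac12$, $C_2\alpha\le(\theta/(ek))^{1/2}$, and $\Lambda$ exceeds any prescribed constant. In particular, $m\ge2$. Construct $W$ by Lemmas~\ref{lem:points} (with $\eta=1$) and~\ref{lem:thin}. By \eqref{eq:match} with $j=2$,
\[
\sum_i(\E X_i)^2=k^2\alpha^2\Lambda\,a(1-a)=(k-1)\alpha\lambda=\theta\lambda ,
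\]
so $W$ has the prescribed parameters. Finally,
\[
\varepsilon\le\Lambda\Bigl(\frac\theta{ek}\Bigr)^{\Lambda/(2B)}\le\Bigl(\frac\theta{ek}\Bigr)^{\Lambda/(4B)}
\]
for large $\Lambda$, and $\Lambda\ge\lambda/\theta$. \qed

\section{A Comparison with Known Results}\label{sec:comparison}

The lower bounds of Barbour and Hall (1984) and Sason (2013) concern Bernoulli summands, as do the two-sided bounds of Bobkov et al. (2019) for informational distances. The lower bounds for more general variables in Chapter~3 of Barbour et al. (1992) are driven by the difference between the variance and the mean. They give no information when the two coincide, as they do in our constructions whenever $m\ge2$.

The only earlier bound we know that covers all of $\Snk$ is the trivial one, $D_k(n,\lambda)\ge\mathbb P(Z>kn)$ with $Z\sim\Po(\lambda)$. This is the exact minimum if arbitrary dependence is allowed. In the setting of Theorem~\ref{th:sharp}(a) it is exponentially small in $n$, whereas the true order is polynomial. For fixed $\lambda$ and $k\ge2$, the situation is as follows.

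\begin{center}
\begin{tabular}{ll}
\hline
Summands & Smallest distance from $\Po(\lambda)$\\
\hline
independent Bernoulli, total mean $\lambda$ & $\Theta(n^{-1})$\\
i.i.d.\ in $\{0,\ldots,k\}$ & $\Theta(n^{-k})$\\
independent in $\{0,\ldots,k\}$ & $\exp(-\Theta(n^{k/(k+2)}\log n))$\\
arbitrarily dependent in $\{0,\ldots,k\}$ & $\exp(-\Theta(n\log n))$\\
\hline
\end{tabular}
\end{center}

The second row is elementary. Truncating $\Po(\lambda/n)$ variables at $k$ gives $\varepsilon=O(n^{-k})$. Conversely, if $F=f^n$ and $\varepsilon$ is small, then taking $n$-th roots gives $f(z)=e^{\lambda(z-1)/n}+O(\varepsilon/n)$ on the unit disc. The coefficient of $z^{k+1}$ in $f$ is zero, so $n^{-k-1}=O(\varepsilon/n)$. The faster rate in Corollary~\ref{cor:fixed} therefore requires summands with different distributions.

Several ingredients of the proofs have precedents.
\begin{itemize}
\item The positivity used in Lemma~\ref{lem:mix} says that $|f(re^{it})|$ is nonincreasing in $t$ on $[0,\pi/k)$. Monotonicity of this kind is central to the work of Michelen and Sahasrabudhe (2019) on normal approximation.
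\item Parts (i) and (ii) of Lemma~\ref{lem:moment} are an instance of the classical theory of principal representations (see Karlin and Studden (1966)).
\item Lemma~\ref{lem:quad} is a Chebyshev-type quadrature result of a known kind (see Kane (2015) and Gilboa and Peled (2017)), and its proof is included for completeness. Topological existence proofs for such rules appear in Kane (2015) and Bondarenko et al. (2013).
\item Lemma~\ref{lem:circles} and the bound \eqref{eq:theta} are in the spirit of the stability theory for Raikov's decomposition theorem (see Linnik and Ostrovskii (1977)).
\item Approximation of the exponential function under restrictions on the zeros was studied, in a different setting, by Newman and Reddy (1976).
\end{itemize}
To our knowledge, the reduction of the Poisson approximation to the moment problem for $\nu$, the thresholds \eqref{eq:tau} in this context, and the resulting two-sided estimates are new.

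\section*{References}
{\footnotesize\noindent
Barbour, A.D., 1987. Asymptotic expansions in the Poisson limit theorem. Annals of Probability 15, 748--766.\\
Barbour, A.D., Hall, P., 1984. On the rate of Poisson convergence. Mathematical Proceedings of the Cambridge Philosophical Society 95, 473--480.\\
Barbour, A.D., Holst, L., Janson, S., 1992. Poisson Approximation. Oxford University Press.\\
Bobkov, S.G., Chistyakov, G.P., G\"otze, F., 2019. Non-uniform bounds in the Poisson approximation with applications to informational distances, I and II. arXiv:1906.09152 and arXiv:1906.09156.\\
Bondarenko, A., Radchenko, D., Viazovska, M., 2013. Optimal asymptotic bounds for spherical designs. Annals of Mathematics 178, 443--452.\\
Gautschi, W., 2004. Orthogonal Polynomials: Computation and Approximation. Oxford University Press.\\
Gilboa, S., Peled, R., 2017. Chebyshev-type quadratures for doubling weights. Constructive Approximation 45, 193--216.\\
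Kane, D.M., 2015. Small designs for path-connected spaces and path-connected homogeneous spaces. Transactions of the American Mathematical Society 367, 6387--6414.\\
Karlin, S., Studden, W.J., 1966. Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience.\\
Linnik, Yu.V., Ostrovskii, I.V., 1977. Decomposition of Random Variables and Vectors. American Mathematical Society.\\
Michelen, M., Sahasrabudhe, J., 2019. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.\\
Newman, D.J., Reddy, A.R., 1976. Rational approximation of $e^{-x}$ on the positive real axis. Pacific Journal of Mathematics 64, 227--232.\\
Novak, S.Y., 2019. Poisson approximation. Probability Surveys 16, 228--276.\\
Sason, I., 2013. Improved lower bounds on the total variation distance for the Poisson approximation. Statistics and Probability Letters 83, 2422--2431.\\
Schilling, R.L., Song, R., Vondra\v{c}ek, Z., 2012. Bernstein Functions: Theory and Applications, 2nd ed. De Gruyter.\\
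Szeg\H{o}, G., 1975. Orthogonal Polynomials, 4th ed. American Mathematical Society.
}

\end{document}
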